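\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\begin{document}

\title{Mean-Field Patching Against $k$ Interacting Viruses Can Fall Short by a Factor of $(1-o(1))k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patching rates against malware are often chosen from a mean-field model that treats neighboring hosts as independent. For one virus, this choice is known to be conservative. In this paper, we determine asymptotically how far it can fall short for $k$ interacting viruses, under SIS dynamics with static patching and no filtering. For every $\varepsilon>0$ and all large $k$, we construct $k$ coexisting viruses, which both enable and block each other, and arbitrarily large regular networks of fixed degree. The mean-field model converges to the virus-free state from every initial condition. Yet the underlying Markov process, started fully infected, survives for an exponentially long time at $(1-\varepsilon)k$ times the same patching rate. This is asymptotically tight, since any factor above $k$ removes all viruses in logarithmic time. We also construct two viruses that only help each other and, on layered networks, defeat a factor of $3/2$. In that example, the correlation inequality used to justify the approximation holds at all times.
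\end{abstract}

\section{Introduction}
Networks are often attacked by several malware strains at once. One strain may disable the defenses of a host and admit others, or it may close a vulnerability and shut them out. The defender must choose how often to patch each host, and pays for every patch in downtime.

The natural model is a Markov process with exponentially many states. Patching rates are therefore computed from a mean-field model, obtained by treating neighboring hosts as independent. For a single Susceptible-Infected-Susceptible (SIS) virus, the mean-field model overestimates every infection probability, so a design that works for it also works for the Markov process.

Lee, Clark, Alomair, Bushnell, and Poovendran \cite{lee} extended this methodology to $k$ interacting malwares. In their model, malware $v$ enters a host that carries the set $S$ at an arbitrary rate $\lambda^{S,v}$. They support the approximation with a differential inequality, derived from a correlation hypothesis \cite[Theorem 4]{lee}. Their passivity analysis then leads to the patching level $|N_i|\hat\lambda$, where $|N_i|$ is the degree of host $i$ and $\hat\lambda=\sum_v\lambda^{\emptyset,v}$ \cite[Proposition 2]{lee}.

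This level appears wasteful. The linearized mean-field model depends only on $\lambda_0=\max_v\lambda^{\emptyset,v}$, which can be $k$ times smaller than $\hat\lambda$. One may hope to recover that factor through a sharper stability analysis, at least when the mean-field model is globally stable at the lower rate. We show that, in the worst case, almost none of it can be recovered for the Markov process. Our contributions, all for static patching without filtering, are as follows.

\begin{itemize}
\item For every $\varepsilon>0$ and all large $k$, we construct $k$ coexisting malwares whose mean-field model is globally stable whenever its linearization is Hurwitz, on every connected network. On suitable regular networks of fixed degree, the Markov process survives exponentially long at $(1-\varepsilon)k$ times the mean-field threshold (Theorem~\ref{thm:main}). The construction uses both blocking and enabling, with widely separated rates.
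\item A short first-moment argument shows that any factor above $k$ suffices (Proposition~\ref{prop:upper}). The worst-case safety factor is therefore $(1-o(1))k$.
\item We construct two malwares that only help each other, for which a factor of $3/2$ is insufficient on a family of layered networks (Theorem~\ref{thm:two}). The correlation inequality used in \cite{lee} holds in this example, so that inequality does not make a mean-field design safe.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model and two tools. Section~\ref{sec:factor} states the main result and describes the construction. Sections~\ref{sec:mf} and~\ref{sec:markov} analyze its mean-field and Markov dynamics. Section~\ref{sec:two} treats two colluding malwares, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
The threshold of the single-virus mean-field model is due to Lajmanovich and Yorke \cite{ly}. That this model bounds the Markov process from above follows from positive correlations; see \cite{donnelly,vanmieghem,cator}. Ganesh, Massouli\'e, and Towsley \cite{gmt} proved fast extinction under a spectral condition, and Proposition~\ref{prop:upper} uses their argument.

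Multi-virus mean-field models were studied in \cite{xu,lee}. The closest work on their validity is that of Watkins, Nowzari, Preciado, and Pappas \cite{watkins}. They observed that for two competing viruses the approximation need not bound the individual infection probabilities, and they built alternative bounding systems. That observation does not affect eradication: Proposition~\ref{prop:upper} shows that competing viruses need no safety factor beyond one. For cooperating infections, simulations show that network structure can change the mean-field picture \cite{grassberger}. Durrett and Yao \cite{dy} proved that the symbiotic contact process on a lattice has a continuous transition where mean-field theory predicts a discontinuous one.

Survival of a discrete population whose rate equations predict extinction is a known theme in ecology and physics. Examples include the spatial games of Durrett and Levin \cite{dl}, hypercycles with parasites \cite{bh}, and catalytic branching \cite{shnerb,ks}. Our construction borrows the idea that locality protects cooperators from parasites, and its mean-field collapse resembles Eigen's error catastrophe \cite{eigen}. We are not aware of an earlier proof that a globally stabilizing mean-field patching rate can fail to eradicate multi-virus SIS malware, or of a determination of the size of the failure.

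\section{Model and Preliminaries}\label{sec:model}
This section recalls the model of \cite{lee} and proves two lemmas used in both constructions.

\subsection{Adversary Model}
The network is a connected undirected graph with $n\ge2$ hosts, adjacency matrix $A$, and neighbor sets $N_i$. There is a set $V$ of $k$ malwares, and $C_v$ is the set of those that compete with $v$. Competition is symmetric, and the state $S_i\subseteq V$ of host $i$ never contains a competing pair. The malwares are \emph{coexisting} if every $C_v$ is empty.

A host $i$ in state $S$ acquires $v\notin S$ at rate
\begin{equation}\label{eq:rate}
\lambda^{S,v}\,|\{j\in N_i: v\in S_j\}|,
\end{equation}
and then moves to $(S\setminus C_v)\cup\{v\}$. The numbers $\lambda^{S,v}\ge0$ are arbitrary. A host is \emph{clean} if $S_i=\emptyset$, \emph{infected} otherwise, and \emph{full} if $S_i=V$.

\subsection{Network Defense Model}
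Host $i$ is patched at a constant rate $\beta_i>0$, which makes it clean. Let $B=\mathrm{diag}(\beta_i)$. These transitions define the \emph{Markov process}, whose generator we denote by $\cL$.

The \emph{mean-field model} assigns to each host a distribution $(x_i^S)_S$. Put $y_i^v=\sum_{S\ni v}x_i^S$ and $\bar x_i=1-x_i^\emptyset$. For $S\neq\emptyset$,
\begin{multline}\label{eq:mf}
\dot x_i^S=\sum_{(T,v)}\lambda^{T,v}x_i^T(Ay^v)_i\\
-x_i^S\sum_{v\notin S}\lambda^{S,v}(Ay^v)_i-\beta_ix_i^S,
\end{multline}
where the first sum is over $v\notin T$ with $(T\setminus C_v)\cup\{v\}=S$. This is the independence approximation of \cite{lee} without filtering. Equivalently, $x_i(t)$ is the law of a \emph{single-host chain} in which the count in \eqref{eq:rate} is replaced by $(Ay^v(t))_i$.

\begin{definition}
The patching rates are \emph{mean-field safe} if every solution of \eqref{eq:mf} has $\bar x_i(t)\to0$ for all $i$.
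\end{definition}

\begin{definition}
Fix the malwares and a uniform patching rate. The Markov process \emph{persists} on a sequence of networks with $n\to\infty$ if there is $\nu>0$ with the following property for all large $n$. From some initial state, with probability at least $1-e^{-\nu n}$, at least $\nu n$ hosts are infected throughout $[0,e^{\nu n}]$.
\end{definition}

In both of our constructions, that initial state has every host full.

\subsection{Background on Expansion and Drift}
A \emph{lift} of a graph replaces each vertex by $M$ copies and each edge by a perfect matching between the corresponding copies. The next lemma is a standard small-set expansion argument; see \cite{hlw}.

\begin{lemma}\label{lem:lift}
Let $G_0$ be connected, with $n_0$ vertices and average degree at least $4$. Put $\sigma=10^{-5}n_0^{-6}$. Then $G_0$ has arbitrarily large connected lifts in which every set $U$ of at most $\sigma n$ hosts satisfies the following.
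\begin{enumerate}
\item[(a)] $U$ spans at most $\frac32|U|$ edges.
\item[(b)] There are at most $6|U|$ ordered adjacent pairs $(j,i)$ with $j\in U$ such that $i\in U$ or $i$ has another neighbor in $U$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose the matchings independently and uniformly, and orient $G_0$. Fix a set of size $s\le M/2$, and expose its at most $n_0s$ outgoing edges one at a time. Each lands in the set with conditional probability at most $2s/M$. By the Chernoff bound, the set spans at least $3s/2$ edges with probability at most $(4n_0s/M)^{3s/2}$.

There are at most $(en_0M/s)^s$ such sets. The product of the two bounds is $(8en_0^{5/2}\sqrt{s/M})^s$, which is at most $4^{-s}$ for $s\le10\sigma n_0M$. Hence some lift satisfies (a) for all sets up to that size. Any component of it is again a lift and has average degree at least $4$, so it has more than $10\sigma n_0M$ vertices. Take such a component. It satisfies (a) for sets of size up to $10\sigma n$.

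For (b), let $U'$ be the set of hosts outside $U$ with at least two neighbors in $U$. Then $|U'|\le3|U|$, since otherwise $U$ and $3|U|+1$ hosts of $U'$ would violate (a). Let $e_1$ count the edges inside $U$, and $e_2$ those between $U$ and $U'$. Since $|U'|\le e_2/2$, applying (a) to $U\cup U'$ gives $e_1+e_2\le\frac32|U|+\frac34e_2$. Therefore $2e_1+e_2\le6|U|$.
\end{IEEEproof}

The second tool is an exponential drift estimate in the style of Hajek \cite{hajek}.

\begin{lemma}\label{lem:drift}
Let $C,\delta>0$. Consider a finite Markov process with total jump rate at most $Cn$, and at most three functions $H_l$ that change by at most $C/n$ per jump. Suppose that, in every state where all $H_l$ are nonnegative,
\[
H_l\le\delta\quad\Longrightarrow\quad\cL H_l\ge\delta\qquad\text{for each }l.
\]
Suppose also that all $H_l\ge\delta$ initially. Then there is $\nu=\nu(C,\delta)>0$ such that, for large $n$, all $H_l$ stay nonnegative up to time $e^{\nu n}$ with probability at least $1-e^{-\nu n}$.
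\end{lemma}
\begin{IEEEproof}
Let $\theta=\min\{1/C,\delta/C^3\}$. From $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
\[
\cL e^{-\theta nH_l}\le\theta n\,e^{-\theta nH_l}(\delta-\cL H_l).
\]
While all the functions are nonnegative, the right side is nonpositive if $H_l\le\delta$, and is at most $\theta n(\delta+C^2)e^{-\theta\delta n}$ otherwise. Apply Dynkin's formula to $\sum_le^{-\theta nH_l}$, stopped when some $H_l$ becomes negative. The probability of stopping by time $t$ is at most $3(1+\theta n(\delta+C^2)t)e^{-\theta\delta n}$.
\end{IEEEproof}

\section{Safety Factor of Mean-Field Patching}\label{sec:factor}
This section gives a factor that is always sufficient, and then the construction showing that it is nearly necessary.

\subsection{A Sufficient Factor}
Let $\omega\le k$ be the largest number of malwares that can share a host.

\begin{proposition}\label{prop:upper}
Let the rates $\beta_i$ be mean-field safe, and let $R>\omega$. In the Markov process with rates $R\beta_i$, the probability that some host is infected at time $t$ is at most $n\exp(-(R-\omega)t\min_i\beta_i)$.
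\end{proposition}
\begin{IEEEproof}
Suppose that only a malware attaining $\lambda_0$ is present. Then \eqref{eq:mf} reads $\dot{\bar x}_i=\lambda_0(1-\bar x_i)(A\bar x)_i-\beta_i\bar x_i$. This system has a positive equilibrium if $\lambda_0A-B$ has a positive eigenvalue \cite{ly}. Safety therefore implies $\lambda_0A\preceq B$.

In the Markov process, an infected host infects each clean neighbor at rate at most $\omega\lambda_0$. The infection probabilities thus satisfy $\dot p\le(\omega\lambda_0A-RB)p$ entrywise. This matrix is Metzler and symmetric, and is at most $-(R-\omega)B$ in the semidefinite order. The bound on $\sum_ip_i(t)$ follows.
\end{IEEEproof}

Replacing $\omega\lambda_0$ by $\hat\lambda$ in the last step shows that the level of \cite{lee} is valid for the Markov process with no correlation hypothesis. If $\beta_i\ge|N_i|\hat\lambda+\delta$ for all $i$, the survival probability is at most $ne^{-\delta t}$.

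\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/10]$ there are integers $d$ and $k_0$ such that, for each $k\ge k_0$, there is a model of $k$ coexisting malwares with $\lambda_0>0$ and the following properties.
\begin{enumerate}
\item[(a)] On every connected network, the patching rates are mean-field safe whenever $B-\lambda_0A$ is positive definite. In particular, every uniform rate above $\lambda_0d$ is mean-field safe on a $d$-regular network.
\item[(b)] On a sequence of connected $d$-regular networks, the Markov process persists at the uniform rate
\[
\beta=(1-\varepsilon)k\lambda_0d\ \ge\ (1-\varepsilon)\hat\lambda d.
\]
\end{enumerate}
\end{theorem}

On a $d$-regular network, the mean-field solution started with all hosts full is the same at every host and does not depend on $n$. The discrepancy is therefore not caused by slow mean-field convergence on large networks.

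Let $\Gamma_k$ be the supremum of all $R$ such that, for some model of $k$ malwares and some sequence of networks, a uniform rate $\beta$ is mean-field safe while the process persists at rate $R\beta$. Proposition~\ref{prop:upper} and Theorem~\ref{thm:main} give the following.

\begin{corollary}
$\Gamma_k\le k$ for every $k$, and $\Gamma_k/k\to1$ as $k\to\infty$.
\end{corollary}

\subsection{The Construction}
Most of the malwares will be able to infect a clean host, but a host can collect more than one of these only by passing a test. The test consists of $m$ races, each between a key and a lock. A single full neighbor offers keys and locks equally, and the test is then usually passed. In the mean-field model, a host instead draws on averages over its neighbors. Failed tests leave a surplus of locks in these averages, and the surplus causes further failures.

We first calibrate the test. For integers $1\le\tau\le m$ and $\theta>0$, let
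\[
p(\theta)=\Pr\left(\mathrm{Bin}\left(m,\tfrac{\theta}{2+\theta}\right)\ge\tau\right).
\]

\begin{lemma}\label{lem:test}
For every $\gamma\in(0,1/2)$ there are $m\ge1/\gamma$ and $\tau$ such that $p(1)\ge1-\gamma$, and $p(\theta)<\theta/(2-\theta)$ for all $\theta\in(0,1]$.
\end{lemma}
\begin{IEEEproof}
Take $\tau=\lceil m/3-\xi\sqrt m\rceil$. By the central limit theorem, we can fix $\xi$ so that $1-\gamma\le p(1)\le1-\gamma/2$ for all large $m$. Choose $\theta_0\in(0,1)$ with $\theta_0/(2-\theta_0)>1-\gamma/2$. The claim on $[\theta_0,1]$ follows from $p(\theta)\le p(1)$.

For $\theta\le\theta_0$ and large $m$, the binomial variable has mean at most $\tau-\alpha m$, with $\alpha>0$ independent of $m$ and $\theta$. Its variance is at most $m\theta/2$. Chebyshev's inequality gives $p(\theta)\le\theta/(2\alpha^2m)<\theta/2$ for large $m$.
\end{IEEEproof}

Fix $m$ and $\tau$ from Lemma~\ref{lem:test} with $\gamma=\varepsilon/8$, and put $r=k-2m-3\ge10$. The set $V$ consists of:
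\begin{itemize}
\item a set $W=W_1\cup W_2$ of $r$ \emph{spreaders}, split as evenly as possible, so that $|W_b|\le0.55r$ for $b=1,2$;
\item \emph{keys} $g_1,\dots,g_m$ and \emph{locks} $c_1,\dots,c_m$, which together form the set $K$;
\item two \emph{tokens} $u_1,u_2$ and a \emph{seal} $u_0$.
\end{itemize}
For a parameter $\Lambda>0$, the nonzero rates $\lambda^{S,v}$ are as follows.
\begin{enumerate}
\item[R1.] A clean host accepts each spreader at rate $1/r$.
\item[R2.] An infected host accepts each lock at rate $2\Lambda$.
\item[R3.] An infected host accepts $g_l$ at rate $\Lambda$ if it lacks $c_l$ or holds at least $\tau$ keys.
\item[R4.] For $b=1,2$, the token $u_b$ is accepted at rate $m\Lambda$ in the states $K\cup\{w\}$ with $w\in W_b$, and in the state $V\setminus\{u_b\}$.
\item[R5.] A host holding $K$ accepts the seal at rate $\Lambda$.
\item[R6.] A host holding $K$, the seal, and a token accepts each spreader at rate $\Lambda$.
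\end{enumerate}
Thus $\lambda_0=1/r$ and $\hat\lambda=1$. We call R1 transitions \emph{entries}, and R2--R6 transitions \emph{fast}. The tokens and the seal matter only in Section~\ref{sec:markov}, where they prevent incomplete copies of $V$ from multiplying.

\section{Mean-Field Propagation Dynamics}\label{sec:mf}
This section proves Theorem~\ref{thm:main}(a), for any $\Lambda>0$. Fix a solution of \eqref{eq:mf}. Call $\theta\ge0$ \emph{admissible} if
\[
\limsup_{t\to\infty}\,\bigl(y_i^{g_l}(t)-\theta y_i^{c_l}(t)\bigr)\le0\quad\text{for all }i,l.
\]

\begin{lemma}\label{lem:start}
Suppose that some spreader, and each of the locks, has positive probability at some host at time $0$. Then some $\theta$ is admissible.
\end{lemma}
\begin{IEEEproof}
A marginal $y_i^v$ that is positive stays positive, because $\dot y_i^v\ge-\beta_iy_i^v$. Every host has positive probability of being clean at each $t>0$. By R1 and connectivity, $\bar x_i(t)>0$ for all $i$ and $t>0$. By R2 and connectivity, the same then holds for each $y_i^{c_l}(t)$. Hence there is $\theta\ge1$ with $y^{g_l}(1)\le\theta y^{c_l}(1)$ for all $l$.

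Fix $l$ and drop it from the notation. By R2 and R3,
\begin{align*}
\dot y_i^c&=2\Lambda(\bar x_i-y_i^c)(Ay^c)_i-\beta_iy_i^c,\\
\dot y_i^g&\le\Lambda(\bar x_i-y_i^g)(Ay^g)_i-\beta_iy_i^g.
\end{align*}
Put $e=y^g-\theta y^c$. Since
\[
(\bar x_i-y_i^g)-2(\bar x_i-y_i^c)\le y_i^c-y_i^g\le-e_i,
\]
we obtain
\[
\dot e_i\le\Lambda(\bar x_i-y_i^g)(Ae)_i-\bigl(\Lambda\theta(Ay^c)_i+\beta_i\bigr)e_i.
\]
The off-diagonal coefficients are nonnegative, so $e(1)\le0$ implies $e(t)\le0$ for all $t\ge1$.
\end{IEEEproof}

\begin{lemma}\label{lem:contract}
If $\theta>0$ is admissible, then so is some smaller number.
\end{lemma}
\begin{IEEEproof}
Put $\kappa=\theta/2$, and fix a host $i$ and $T>0$. Build the single-host chain from independent Poisson processes of patches and packets. Packets of $c_l$ have intensity $a_l(t)=2\Lambda(Ay^{c_l})_i$. Packets of $g_l$ have intensity $\Lambda(Ay^{g_l})_i\le\kappa a_l(t)+o(1)$ as $t\to\infty$. Outside an event of probability $o(1)$, we may therefore regard the key packets in $[t-T,t]$ as subsets of independent \emph{enlarged} processes of intensities $\kappa a_l$.

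Condition on the patches and entry packets. These determine when the host is infected, and are independent of the key and lock packets. Suppose that a patch occurred in $[t-T,t]$, and that the host is infected at time $t$ and has been since time $s$. Put $I_l=\int_s^ta_l$. The host holds $c_l$ at time $t$ with conditional probability $1-e^{-I_l}$.

Say that key $l$ \emph{wins} if, within $(s,t]$, its enlarged process has a packet that no $c_l$ packet precedes. These events are independent over $l$. We use the inequality $1-e^{-\alpha I}\le\max\{1,\alpha\}(1-e^{-I})$ for $\alpha,I\ge0$. The probability of winning is
\[
\tfrac{\kappa}{1+\kappa}\bigl(1-e^{-(1+\kappa)I_l}\bigr)\le\min\left\{\tfrac{\theta}{2+\theta},\ \kappa(1-e^{-I_l})\right\}.
\]
The probability that the enlarged process has any packet in $(s,t]$ is at most $\max\{1,\kappa\}(1-e^{-I_l})$.

Let $E$ be the event that at least $\tau$ keys other than $l$ win. It is independent of the packets of $g_l$ and $c_l$, and has probability at most $p(\theta)$. By R3, each of the first $\tau$ keys that the host accepts must win. So if $E$ fails, the host can hold $g_l$ only if key $l$ wins. If $E$ occurs, it still needs a $g_l$ packet. Apart from the coupling error, it therefore holds $g_l$ with conditional probability at most $\chi\,(1-e^{-I_l})$, where
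\[
\chi=p(\theta)\max\{1,\kappa\}+(1-p(\theta))\kappa.
\]
Removing the conditioning gives
\[
y_i^{g_l}(t)\le\chi\,y_i^{c_l}(t)+e^{-\beta_iT}+o(1).
\]
Since $T$ is arbitrary, $\chi$ is admissible. If $\theta>1$, then $\chi\le\max\{1,\theta/2\}<\theta$. If $\theta\le1$, then $\chi<\theta$ is equivalent to $p(\theta)<\theta/(2-\theta)$, which holds by Lemma~\ref{lem:test}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
If no spreader is present initially, there are no entries and $\bar x\to0$. Otherwise, we claim that the probability of holding all of $K$ tends to zero at every host. This is immediate if some lock is absent initially. In the remaining case, the admissible set is nonempty by Lemma~\ref{lem:start}, and it is closed because $y_i^{c_l}\le1$. By Lemma~\ref{lem:contract} its minimum is $0$. Thus $y_i^{g_l}\to0$, which proves the claim.

A host that has been patched at least once cannot hold two spreaders without holding $K$. Hence $\sum_{w\in W}y_j^w\le\bar x_j+o(1)$, and
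\[
\dot{\bar x}\le(\lambda_0A-B)\bar x+o(1).
\]
The matrix is Metzler and Hurwitz, so $\bar x\to0$.
\end{IEEEproof}

\section{Persistence of the Markov Process}\label{sec:markov}
This section proves Theorem~\ref{thm:main}(b). We use the lifts of the complete graph on $d+1$ vertices given by Lemma~\ref{lem:lift}, for which $\sigma=10^{-5}(d+1)^{-6}$. Choose $d\ge100$ so that
\begin{equation}\label{eq:d}
2d^{-7}\le\sigma,\qquad\varepsilon d/4\ge360\sqrt d+2.
\end{equation}
Set $\Lambda=10d^2rk$. We take $r$ large in terms of $d$ and $\varepsilon$, and then let $n\to\infty$. For large $r$, the rate $\beta=(1-\varepsilon)(k/r)d$ satisfies
\begin{equation}\label{eq:beta}
0.9d\le\beta\le(1-\varepsilon/2)d.
\end{equation}

\subsection{Host States}
Start with every host full. By R1--R6, an infected host that is not full is always of one of three kinds. Here $w$ denotes a spreader and $b\in\{1,2\}$.
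\begin{itemize}
\item \emph{Dead:} its state is $K\cup\{w,u_0\}$, or $\{w\}\cup J$ where $J\subset K$ contains all locks and fewer than $\tau$ keys.
\item \emph{Young:} its state is any other $\{w\}\cup J$ with $J\subseteq K$, or $K\cup\{w,u_b\}$ with $w\in W_b$.
\item \emph{Partial:} its state is $K\cup W'\cup\{u_0,u_b\}$ with $\emptyset\ne W'\subseteq W$.
\end{itemize}
Dead hosts hold no token and make no fast transitions. Dead and young hosts hold exactly one spreader.

Young and partial hosts are called \emph{open}. An open host is \emph{transient} if one of the following holds.
\begin{enumerate}
\item[T1.] It has a full neighbor.
\item[T2.] It has no token, its spreader lies in $W_b$, and it has exactly one open neighbor, which is partial and lacks $u_b$.
\end{enumerate}
The other open hosts are \emph{lasting}. Let $X$, $Y$, $F$, and $Z$ be the numbers of lasting, transient, full, and infected hosts.

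By inspection of R2--R6, every transient host makes a fast transition at rate at least $\Lambda$. Moreover, \emph{no fast transition turns a transient host into a lasting one}. This is clear for T1. Suppose that T2 holds and T1 does not. The other neighbors of the host are then clean or dead, so they make no fast transitions. The partial neighbor either keeps its single token or becomes full. The host itself can accept only the token $u_b$, which no neighbor holds. It therefore stays transient or becomes dead.

\subsection{Drift Analysis}
We first show that open hosts do not accumulate. Define
\[
\Psi=X+\frac1{rk}\sum_{i\text{ transient}}(k-|S_i|).
\]
Thus a lasting host has weight $1$, and a transient host has weight between $1/(rk)$ and $1/r$.

\begin{lemma}\label{lem:psi}
If $\Psi\le\sigma n/2$, then
\[
\cL\Psi\le-\Psi-5d^2Y+2dn/r.
\]
\end{lemma}
\begin{IEEEproof}
Fast transitions increase no weight, and a transient host that makes one loses at least $1/(rk)$. They contribute at most $-10d^2Y$. Patches of lasting hosts contribute $-\beta X$ through those hosts' own weights.

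Among existing open hosts, a patch or an entry can raise only the weights of adjacent transient hosts, each by at most $1$. Patches and entries each occur at rate at most $d$ per host, so these changes contribute at most $2d^2Y$.

It remains to count the weight of a newly infected host. Entries from dead or young hosts have total rate at most $dn/r$. Entries that create a transient host have total rate at most $dn$ and add weight at most $1/r$. These two kinds contribute at most $2dn/r$.

Any other entry comes from a partial host $j$, holding a token $u_b$, and creates a lasting host $i$. By T2, either the spreader lies in $W_b$, or $i$ has an open neighbor other than $j$. The first case has rate at most $0.55$ per edge. If $Y\le X$, there are at most $\sigma n$ open hosts, and Lemma~\ref{lem:lift}(b) bounds the total rate of both cases by $(0.55d+6)(X+Y)$. If $Y>X$, the total rate is at most $d(X+Y)\le2dY$. Either way, it is at most $(0.55d+6)X+2dY$.

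Add these bounds, and use \eqref{eq:beta}, $d\ge100$, and $\Psi\le X+Y$.
\end{IEEEproof}

Next we measure the production of full hosts. Let $h(S)$ be the probability that fast transitions lead from $S$ to $V$ when the host has exactly one infected neighbor, which is full. Then $h(V)=1$, and $h=0$ on dead states. From a state $\{w\}$, each key precedes its lock independently with probability $1/3$. If at least $\tau$ keys do so, the host reaches $K\cup\{w\}$. It then becomes full exactly when its token precedes the seal. Hence
\[
h_0:=h(\{w\})=\frac{m}{m+1}\,p(1)\ge1-\frac\varepsilon4,
\]
and $h_0d-\beta\ge\varepsilon d/4$ by \eqref{eq:beta}.

Call an open host \emph{solo} if it has exactly one infected neighbor and that neighbor is full. Let $Q$ be the number of clean hosts with the same property. Define
\[
\Phi=F+\sum_{i\text{ solo}}h(S_i).
\]
Solo hosts are transient, so $F\le\Phi\le F+Y$.

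\begin{lemma}\label{lem:phi}
In every state,
\begin{align*}
\cL\Phi&\ge h_0Q-\beta F-2d^2Y,\\
\cL Z&\le d(F+X+Y)+dn/r-\beta Z.
\end{align*}
If $Z\le\sigma n$, then also $Q\ge dF-6Z$.
\end{lemma}
\begin{IEEEproof}
The fast transitions of a solo host leave its term unchanged on average, because $h$ is harmonic for them. A solo host has no open neighbor, so other fast transitions cannot remove its term. The term is lost only when the host or its full neighbor is patched, or when another neighbor is infected. This has rate at most $2\beta+d^2\le2d^2$. Each host counted by $Q$ is infected at rate exactly $1$, and then contributes $h_0$. Patches of full hosts contribute $-\beta F$, and all other changes are nonnegative.

For $Z$, a dead host infects each clean neighbor at rate $1/r$, and any other infected host does so at rate at most $1$. For the last claim, apply Lemma~\ref{lem:lift}(b) to the set of infected hosts. Of the $dF$ ordered adjacent pairs starting at a full host, all but at most $6Z$ end at distinct hosts counted by $Q$.
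\end{IEEEproof}

\subsection{Survival Time}
These bounds guarantee growth of the full hosts only at low prevalence. We complete the proof by showing that, when full hosts are scarce, prevalence falls before their share becomes too small for them to recover.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\eta=r^{-1/2}$, with $r$ large enough that $\eta\le\sigma/2$. Let
\[
f=(\Phi-\Psi)/n,\qquad z=(Z+\Psi)/n\in[0,2].
\]
Consider states with $\Psi\le\eta n$. There we have $X\le\eta n$, $nf\le F+Y$, $F\le n(f+\eta)$, and $n(z-\eta)\le Z\le nz$. Combine Lemmas~\ref{lem:psi} and~\ref{lem:phi}, using the term $5d^2Y$ to absorb all other multiples of $Y$. This gives, with absolute implied constants,
\begin{align}
\cL f&\ge-\beta f-O(d\eta),\label{eq:A}\\
\cL z&\le df-\beta z+O(d\eta),\label{eq:B}\\
\cL f&\ge\tfrac{\varepsilon d}{4}f-6z-O(d\eta)\quad\text{if }z\le\sigma.\label{eq:C}
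\end{align}

Let $f_0=d^{-15/2}/30$. We apply Lemma~\ref{lem:drift} with $\delta=\eta/4$ to
\[
H_1=f-f_0,\quad H_2=f-\frac{z^{15/14}}{30},\quad H_3=\eta-\frac\Psi n.
\]
The jump conditions hold with a constant independent of $n$. Initially $f=z=1$ and $\Psi=0$, so every $H_l\ge\delta$. Now take a state in which all three functions are nonnegative.

Suppose $H_1\le\delta$. For large $r$, this gives $f\le2f_0$. Then $H_2\ge0$ implies $z\le2d^{-7}\le\sigma$, and hence $z\le60\sqrt d\,f$. By \eqref{eq:C} and \eqref{eq:d},
\[
\cL H_1\ge2f_0-O(d\eta).
\]

Suppose $H_2\le\delta$, so that $z^{15/14}/30\ge f-\delta$. The jumps of $z$ are $O(1/n)$, so $\cL z^{15/14}=\frac{15}{14}z^{1/14}\cL z+o(1)$, uniformly as $n\to\infty$. By \eqref{eq:A} and \eqref{eq:B},
\begin{align*}
\cL H_2&\ge-\beta f-\frac{z^{1/14}}{28}(df-\beta z)-O(d\eta)-o(1)\\
&\ge\left(\frac{\beta}{14}-\frac{2^{1/14}d}{28}\right)f-O(d\eta)-o(1).
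\end{align*}
The coefficient of $f$ is at least $d/50\ge2$, and $f\ge f_0$.

Suppose $H_3\le\delta$. Then Lemma~\ref{lem:psi} gives $\cL H_3\ge3\eta/4-2d\eta^2$.

Since $d$ and $f_0$ do not depend on $r$, all three lower bounds exceed $\delta$ when $r$, and then $n$, is large. By Lemma~\ref{lem:drift}, $Z\ge\Phi\ge f_0n$ for an exponentially long time, except with exponentially small probability.
\end{IEEEproof}

\section{Two Colluding Malwares}\label{sec:two}
The preceding construction uses many malwares, some of which block others. This section shows that neither feature is needed for mean-field patching to fail. Let $V=\{1,2\}$ be coexisting, with
\begin{equation}\label{eq:two}
\lambda^{\emptyset,1}=\lambda^{\emptyset,2}=\tfrac12,\qquad\lambda^{\{1\},2}=\lambda^{\{2\},1}=\Lambda>\tfrac12.
\end{equation}

\begin{theorem}\label{thm:two}
There are $\Lambda$, $\beta_0>0$, and a sequence of connected networks of bounded degree with the following properties for the model \eqref{eq:two}.
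\begin{enumerate}
\item[(a)] Every uniform rate $\beta\ge\beta_0$ is mean-field safe.
\item[(b)] The Markov process persists at rate $\frac32\beta_0$.
\item[(c)] Started with all hosts full, the Markov process satisfies, at all times and for all $i,j,v$,
\[
\Pr(S_i=\emptyset,\,v\in S_j)\le\Pr(S_i=\emptyset)\Pr(v\in S_j).
\]
\end{enumerate}
In particular, $\Gamma_2\ge3/2$.
\end{theorem}
\begin{IEEEproof}
Let $a=500$ and $L=40$, and let $q$ be a large integer. Take the rooted tree of depth $L$ in which each nonleaf vertex has $q^2$ children. Replace each vertex by $a$ copies and each edge by a complete bipartite graph, and apply Lemma~\ref{lem:lift}. In the resulting networks, a host in layer $l$ has $a$ neighbors in layer $l-1$ and $aq^2$ in layer $l+1$, whenever those layers exist. Set $\Lambda=q^{3/2}$ and $\beta_0=1.3aq$.

\emph{Part (a).} Let $I_l$ be the limit superior of the maximum of $(y_i^1+y_i^2)/2$ over layer $l$, with $I_l=0$ outside $0\le l\le L$. Put
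\[
P_l=(I_{l-1}/q+qI_{l+1})/1.3.
\]
For a host $i$ in layer $l$, equation \eqref{eq:mf} gives $\limsup\bar x_i\le P_l$, and then $\limsup x_i^V\le2\Lambda P_l^2$. Since $y_i^1+y_i^2=\bar x_i+x_i^V\le2\bar x_i$, the quantities $J_l=q^lI_l$ satisfy
\begin{equation}\label{eq:J}
1.3J_l\le(J_{l-1}+J_{l+1})\min\{1,\tfrac12+\Lambda P_l\}.
\end{equation}

We prove $J_l\le20J_{l-1}$ by downward induction on $l\ge0$. This is trivial for $l>L$. Assume it for all indices above $l$. Since $I_l\le1$, we have $I_{l+s}\le(20/q)^s$ for $s\ge0$. For $j\ge l+2$ and large $q$, it follows that $\Lambda P_j\le10^4q^{-1/2}\le0.02$. By \eqref{eq:J},
\[
J_j\le0.4(J_{j-1}+J_{j+1})\qquad(j\ge l+2).
\]
Working up from $J_{L+1}=0$ gives $J_j\le J_{j-1}/2$ for all these $j$. Now \eqref{eq:J} at $l+1$ gives $J_{l+1}\le1.25J_l$, and \eqref{eq:J} at $l$ gives $J_l\le20J_{l-1}$. This completes the induction. Since $J_{-1}=0$, every $I_l$ is zero.

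\emph{Part (b).} Here $\beta=1.95aq$. Give each host in layer $l$ the weight
\[
\phi_l=q^{-l}\sin\frac{\pi(l+1)}{L+2},
\]
and write $\phi(U)$ for the total weight of a set $U$. The weights form an eigenvector of $A$, with eigenvalue $2aq\cos(\pi/42)\ge1.99aq$. Consecutive sines differ by a factor of at most $2$, so $\phi_{l+1}\le\phi_l\le2q\phi_{l+1}$ for $0\le l<L$.

Let $\mathcal F$ be the set of full hosts, and let $e_i$ be the number of full neighbors of $i$. Let $\mathcal T$ be the set of hosts with exactly one malware and $e_i\ge1$. Define
\[
\Phi=\phi(\mathcal F)+0.99\,\phi(\mathcal T).
\]
A clean host enters $\mathcal T$ at rate at least $e_i$. A host in $\mathcal T$ becomes full at rate at least $\Lambda e_i$, and otherwise leaves $\mathcal T$ at rate at most $2\beta$. For large $q$ we have $0.01\Lambda e_i-2\beta\ge e_i+1$ whenever $e_i\ge1$. Therefore
\[
\cL\Phi\ge0.99\sum_{i\notin\mathcal F}e_i\phi(\{i\})-\beta\phi(\mathcal F)+\phi(\mathcal T).
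\]
The same sum taken over all hosts is at least $1.99aq\,\phi(\mathcal F)$, by the eigenvector equation.

Suppose $|\mathcal F|\le\sigma n$, and let $F_l$ count the full hosts in layer $l$. By Lemma~\ref{lem:lift}(a), at most $\frac32(F_l+F_{l+1})$ edges join full hosts of layers $l$ and $l+1$. Hence
\[
\sum_{i\in\mathcal F}e_i\phi(\{i\})\le3\sum_{l<L}\phi_l(F_l+F_{l+1})\le9q\,\phi(\mathcal F).
\]
Since $(0.99\cdot1.99-1.95)a-9\ge1$, we obtain $\cL\Phi\ge\Phi$.

Let $\delta=\frac12\sigma\min_l\phi_l$ and $H=\Phi/n-\delta$. If $0\le H\le\delta$, then $|\mathcal F|\le\sigma n$, and so $\cL H\ge\delta$. Initially $H\ge\delta$. The number of infected hosts is at least $\Phi$, so Lemma~\ref{lem:drift} proves persistence.

\emph{Part (c).} The rates \eqref{eq:two} increase with $S$. Using common packets and patches therefore couples the process monotonically under hostwise inclusion. Every jump is between comparable configurations. Harris's theorem \cite{harris} states that a monotone Markov process on a finite partially ordered set, with only such jumps, preserves positive correlation of increasing events. A deterministic initial state has this property. Apply it to the events $\{S_i\ne\emptyset\}$ and $\{v\in S_j\}$.
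\end{IEEEproof}

Part (c) is the inequality used in the proof of \cite[Theorem 4]{lee}. It bounds the derivative of $\Pr(S_i\ne\emptyset)$ in terms of the true probabilities $\Pr(v\in S_j)$, and that bound is correct here. It does not yield a comparison of solutions, because the mean-field model can underestimate those probabilities.

\section{Conclusions}\label{sec:conclusion}
We compared static patching in the mean-field and Markov models of $k$ interacting SIS malwares. Any factor above $k$ turns a globally stabilizing mean-field design into one that removes all malware from the Markov process. In the worst case, a factor of $(1-o(1))k$ is necessary. The sum of propagation rates in the patching level of \cite{lee} therefore cannot, in general, be replaced by anything substantially smaller on the strength of mean-field stability alone.

Our examples are worst-case constructions with large constants, and we have not treated filtering or time-varying patching rates. The exact value of $\Gamma_2\in[3/2,2]$ remains open. So does the question of whether the factor is unbounded in $k$ when the malwares only help each other.

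\end{document}
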